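\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage{titlesec}
\titleformat{\section}{\bfseries}{\thesection .}{0.5em}{}
\titleformat{\subsection}{\itshape}{\thesubsection .}{0.5em}{}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\hr}{\hat{\rho}}

\title{\Large A short proof of the heavy-traffic limit for a two-queue Markovian polling system with two priority levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\rule{\textwidth}{0.6pt}\\
\textbf{Abstract}\\
This paper concerns a server that attends two queues exhaustively and moves between them according to a Markov chain. Arrivals are Poisson, and the first queue has two non-preemptive priority classes. Chu, Liu and Wu found the limit laws of the scaled stationary waiting times as the load tends to one. We give a short, self-contained proof of their theorem. It needs only the moments that occur in the statement: finite second moments of the service times, and a finite, positive mean total switch-over time. The gamma law in the limit comes from integrating one concavity inequality. No iterated generating functions, moment recursions or limit theorems for branching processes are used.\\
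\rule{\textwidth}{0.6pt}

\section{Introduction}\label{sec:intro}
In this paper, we revisit the heavy-traffic behavior of an exhaustive two-queue polling system with Poisson arrivals, Markovian routing and two priority levels in the first queue. Random routing describes a channel whose next user is not fixed in advance, and priorities protect the traffic that is sensitive to delay. The main theorem of Chu, Liu and Wu \cite[Theorem 3]{CLW} describes the waiting times, multiplied by $1-\rho$, as the load $\rho$ tends to $1$. Each converges in law to the product of a uniform variable and an independent gamma variable, with an extra atom at zero for the high-priority class.

Limits of this kind have been reached in several ways. Coffman, Puhalskii and Reiman \cite{CPR} proved a Bessel process limit for two queues with switch-over times. Van der Mei \cite{Mei99} treated cyclic systems by computing the limits of all moments with the descendant set approach (DSA). Later \cite{Mei07} he derived the gamma law from Quine's theorem on nearly critical multitype branching processes \cite{Quine}. Dorsman, Boxma and van der Mei \cite{DBM} applied the DSA to two queues with Markovian routing and no priorities. As for priorities under cyclic routing, Boon, Adan and Boxma \cite{BAB} gave the exact analysis, and Vis, Bekker and van der Mei \cite{VBM} obtained the heavy-traffic limits from those of the intervisit times.

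The closest works are \cite{CLW} and \cite{DBM}. The proof in \cite{CLW} starts from an infinite product of iterated generating functions and quotes from \cite{DBM} the asymptotics of its moments of every order. It carries these over to the low-priority class by a formula for the higher derivatives of a composite function, and ends with the method of moments. One could instead appeal to a limit theorem for nearly critical branching processes with immigration \cite{QS,FQV,Quine}, but that only moves the analysis of the iterates into the cited theorem.

Here we do not iterate. The periods that the server devotes to the two queues satisfy a pair of transform equations. After taking logarithms and adding, an explicit function appears as a sum of two chord slopes of concave functions. One integration gives upper and lower bounds, valid for every $\rho<1$, which meet in heavy traffic (Lemma \ref{lem:key} and Proposition \ref{pro:gamma}). This is the whole derivation of the gamma law. It uses two moments of the service times and one of the switch-over times, whereas the method of moments needs all of them.

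To our knowledge this concavity argument is new. The queueing identities around it are classical in substance, and we derive them so that no result on polling has to be quoted. Station times are taken from Ferguson and Aminetzah \cite{FA}, and the grouping of repeated visits to a queue from \cite{DBM}. Delay cycles are used as in \cite{KY,BAB,CLW}, and treating vacations as jumps of a workload follows Kella and Whitt \cite{KW}. The general idea of taking the limit directly in a stationary transform equation is that of \cite{BDM,HM}.

Section \ref{sec:model} specifies the model and Section \ref{sec:pre} records two elementary facts. Section \ref{sec:analysis} derives the exact equations. The main theorem is stated and proved in Section \ref{sec:ht}, and Section \ref{sec:con} closes with two questions.

\section{Model description}\label{sec:model}
One server attends two queues $Q_1$ and $Q_2$ with unlimited waiting room. Customers of types $H$ and $L$ join $Q_1$, where type $H$ has non-preemptive priority, and customers of type $2$ join $Q_2$. Within a type, service is in order of arrival. For $k=H,L,2$, type-$k$ customers form a Poisson stream of rate $\lambda_k>0$, and their service times $B_k$ satisfy $0<\E B_k^2<\infty$. Put
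\[
\rho_k=\lambda_k\E B_k,\qquad \rho_1=\rho_H+\rho_L,\qquad \rho=\rho_1+\rho_2<1,\qquad \eps=1-\rho .
\]

Throughout, $i\in\{1,2\}$ denotes a queue and $j=3-i$ denotes the other one, also inside sums over $i$. A visit to $Q_i$ lasts until $Q_i$ is empty. Then, with probability $p_i\in[0,1)$, the server takes a switch-over time $S_{ii}$ and visits $Q_i$ again. Otherwise it takes a switch-over time $S_{ij}$ and visits $Q_j$. All arrival streams, service times, switch-over times and routing choices are independent. The switch-over times have finite means, and
\[
r=\E S^{tot}=\frac{p_1}{1-p_1}\E S_{11}+\E S_{12}+\E S_{21}+\frac{p_2}{1-p_2}\E S_{22}>0 .
\]
We write $W_k$ for the stationary waiting time of type $k$, and $\wt X(s)=\E e^{-sX}$ for the Laplace--Stieltjes transform (LST) of a random variable $X\ge0$.

\section{Preliminary}\label{sec:pre}
Let $A_k(t)$ be the type-$k$ work arriving in a time $t$, and let $A_1=A_H+A_L$. Then $\E e^{-sA_k(t)}=e^{-t\psi_k(s)}$, where
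\[
\psi_k(s)=\lambda_k\bigl(1-\wt B_k(s)\bigr)\quad(k=H,L,2),\qquad \psi_1=\psi_H+\psi_L .
\]
Define also
\[
\phi_k(s)=s-\psi_k(s)\quad(k=H,L,1,2),\qquad \phi(s)=s-\psi_1(s)-\psi_2(s).
\]
Each $\psi_k$ is concave, each $\phi_k$ is convex, and both vanish at $0$. For $s>0$ we have $0<\psi_k(s)\le\rho_ks$, and so $\phi(s)>0$.

The \emph{type-$k$ delay cycle} with initial delay $X$ is $\tau=\inf\{t\ge0:X+A_k(t)=t\}$. The first lemma is the usual busy-period formula, written as in \cite[Remark 2.4]{BAB}.

\begin{lem}\label{lem:delay}
If $X\ge0$ is independent of $A_k$, then $\wt\tau(\phi_k(s))=\wt X(s)$ for $s>0$, and $\E\tau=\E X/(1-\rho_k)$.
\end{lem}
\begin{proof}
As $\rho_k<1$, $\tau$ is almost surely finite. The process $\exp\{-s(X+A_k(t)-t)-\phi_k(s)t\}$ is a martingale, bounded by $1$ up to time $\tau$. Optional stopping gives the first identity, and differentiation at $s=0$ gives the second.
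\end{proof}

\begin{lem}\label{lem:concave}
Let $X\ge0$ be not almost surely zero, and let $K=-\log\wt X$. Then $K$ is increasing and concave with $K(0)=0$. For $u,v>0$, the ratio $K(u)/K(v)$ lies between $1$ and $u/v$.
\end{lem}
\begin{proof}
Concavity is H\"older's inequality. The last assertion holds because $K(u)$ is increasing and, by concavity, $K(u)/u$ is non-increasing.
\end{proof}

We write $u\sim v$ for $u/v\to1$. By Lemma \ref{lem:concave}, $u\sim v$ implies $K(u)\sim K(v)$, even if the law of $X$ varies along with $u$ and $v$.

\section{Analysis}\label{sec:analysis}
In this section $\rho<1$ is fixed.

\subsection{Station times}
A \emph{station time} of $Q_i$ runs from the start of a switch-over $S_{ji}$ to the start of the next switch-over $S_{ij}$. Station times of $Q_1$ and $Q_2$ alternate, and two consecutive ones form a \emph{round}. Let $R_i$ be the total switching time within a station time of $Q_i$. It consists of $S_{ji}$ and a geometric number, with mean $p_i/(1-p_i)$, of copies of $S_{ii}$. Thus $\E R_1+\E R_2=r$. We may draw these switch-overs when the station time begins, independently of the past and of all arrivals.

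During a station time of $Q_i$, consider the work in $Q_i$ plus the unspent part of $R_i$. This sum decreases at unit rate, jumps with the input of $Q_i$, and first vanishes when the station time ends. Hence \emph{the station time is a type-$i$ delay cycle whose initial delay is $R_i$ plus the work in $Q_i$ at its start}. By exhaustive service, that work is what arrived at $Q_i$ during the preceding station time of $Q_j$, and the length of the latter does not depend on those arrivals.

This description also yields the steady state. Let $N_n$ be the number of customers, all in $Q_1$, at the start of the $n$th station time of $Q_1$, with $N_0=0$. This is a Markov chain, and Lemma \ref{lem:delay} gives
\[
\E[N_{n+1}\mid N_n]=mN_n+\text{const},\qquad m=\frac{\rho_1\rho_2}{(1-\rho_1)(1-\rho_2)}<1 .
\]
So $\E N_n$ is bounded. Every state leads to $0$ in one step with positive probability, and therefore $\Pr(N_n=0)$ is bounded away from zero. Thus $0$ is positive recurrent, and the stationary mean is finite by Fatou's lemma. It follows that the stationary station times $T_1,T_2$ have finite means and that the system regenerates in cycles of finite mean length. Stationary expectations can therefore be computed as long-run averages.

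In steady state, the initial delay found above has LST $\wt R_i(s)\wt T_j(\psi_i(s))$. By Lemma \ref{lem:delay},
\begin{equation}\label{eq:station}
\wt T_i(\phi_i(s))=\wt R_i(s)\,\wt T_j(\psi_i(s)),\qquad i=1,2,
\end{equation}
and $(1-\rho_i)\E T_i=\E R_i+\rho_i\E T_j$. The last two equations show that both means are positive, and adding them gives $\E T_1+\E T_2=r/\eps$. So rounds occur at rate $\eps/r$.

\subsection{Waiting time}
An \emph{intervisit time} of $Q_i$ runs from the end of a visit to $Q_i$ to the start of the next one. Per round, $Q_i$ has on average $p_i/(1-p_i)$ intervisit times distributed as $S_{ii}$, and one distributed as the independent sum $T_j+S_{ji}$. Hence the sum of $1-e^{-sI}$ over the intervisit times $I$ of $Q_i$ grows at the long-run rate
\begin{equation}\label{eq:D}
D_i(s)=\frac{\eps}{r}\left[\frac{p_i}{1-p_i}\bigl(1-\wt S_{ii}(s)\bigr)+1-\wt S_{ji}(s)\wt T_j(s)\right].
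\end{equation}
The following formulas are those of \cite[Theorem 2]{CLW} in the present notation.

\begin{pro}\label{pro:wait}
For $s>0$,
\begin{equation}\label{eq:wait}
\wt W_H(s)=\frac{D_1(s)+\psi_L(s)}{\phi_H(s)},\qquad
\wt W_L(\phi_H(s))=\frac{D_1(s)}{\phi_1(s)},\qquad
\wt W_2(s)=\frac{D_2(s)}{\phi_2(s)} .
\end{equation}
\end{pro}
\begin{proof}
Let $Z_i(t)$ be the work in $Q_i$ at time $t$, plus the remainder of the intervisit time of $Q_i$ in progress, if there is one. Given the routing choices, the switch-over times and the input of $Q_j$, it is determined by the input of $Q_i$ up to time $t$. It thus does not anticipate the Poisson arrivals at $Q_i$, and these see its time-average law (PASTA \cite{Wolff}).

Between jumps, $Z_i$ decreases at unit rate, so $e^{-sZ_i}$ increases at rate $se^{-sZ_i}$. An arrival at $Q_i$ with service time $B$ lowers $e^{-sZ_i}$ by $e^{-sZ_i(t-)}(1-e^{-sB})$. At the start of an intervisit time $I$, the process $Z_i$ jumps from $0$ to $I$, which lowers $e^{-sZ_i}$ by $1-e^{-sI}$. Since $e^{-sZ_i}$ is bounded, its long-run rates of increase and decrease are equal:
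\[
s\wt Z_i(s)=\psi_i(s)\wt Z_i(s)+D_i(s).
\]
That is, $\wt Z_i=D_i/\phi_i$. A type-$2$ customer waits exactly the amount $Z_2$ found on arrival, which gives the third formula. A type-$L$ customer waits for the amount $Z_1$ found on arrival and for all type-$H$ work that arrives before his service starts. This is a type-$H$ delay cycle with initial delay $Z_1$, so Lemma \ref{lem:delay} gives the second formula.

A type-$H$ customer waits the amount $Z_H$ found on arrival, where $Z_H$ is the type-$H$ work plus the remainder of the type-$L$ service or intervisit time of $Q_1$ in progress. The same balance applies to $Z_H$, with one more kind of jump: from $0$ to $B_L$ at the start of each type-$L$ service. These jumps occur at rate $\lambda_L$, so $s\wt Z_H(s)=\psi_H(s)\wt Z_H(s)+D_1(s)+\psi_L(s)$. This is the first formula.
\end{proof}

\section{Heavy traffic asymptotics}\label{sec:ht}
We now let $\rho\uparrow1$, keeping fixed $\hat\lambda_k=\lambda_k/\rho$, the routing probabilities, and the laws of the service and switch-over times. Put $\hr_k=\rho_k/\rho$, so that $\hr_1+\hr_2=1$, and
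\[
b=\sum_{k=H,L,2}\hat\lambda_k\E B_k^2,\qquad
\alpha=\frac{2\hr_1\hr_2\,r}{b},\qquad
\nu_i=\frac{2\hr_i}{b},\qquad
\hr_{L'}=\frac{\hr_L}{1-\hr_H}.
\]
For fixed $s>0$ and $k=H,L,1,2$, we have
\begin{equation}\label{eq:first}
\psi_k(\eps s)\sim\hr_k\,\eps s,\qquad \phi_k(\eps s)\sim(1-\hr_k)\,\eps s .
\end{equation}
Let $K_i=-\log\wt T_i$, $\kappa_i=-\log\wt R_i$ and $\kappa=\kappa_1+\kappa_2$. Then \eqref{eq:station} reads
\begin{equation}\label{eq:log}
K_i(\phi_i(u))=K_j(\psi_i(u))+\kappa_i(u),\qquad i=1,2 .
\end{equation}
The next lemma takes the place of solving these equations.

\begin{lem}\label{lem:key}
For every $\rho<1$ and $x>0$,
\begin{equation}\label{eq:key}
\sum_{i=1}^2\frac{x}{\phi_i(x)}K_i(\phi_i(x))
\;\le\;\int_0^x\frac{\kappa(u)}{\phi(u)}\,du\;\le\;
\sum_{i=1}^2\frac{x}{\psi_j(x)}K_i(\psi_j(x)).
\end{equation}
\end{lem}
\begin{proof}
Add the two equations \eqref{eq:log} and divide by $\phi=\phi_1-\psi_2=\phi_2-\psi_1$:
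\[
\frac{\kappa(u)}{\phi(u)}=\sum_{i=1}^2\frac{K_i(\phi_i(u))-K_i(\psi_j(u))}{\phi_i(u)-\psi_j(u)} .
\]
The $i$th term is the slope of a chord of $K_i$. Since $\psi_j$ is concave and $\phi_i$ is convex, for $0<u\le x$ the endpoints of this chord satisfy
\[
\frac ux\,\psi_j(x)\le\psi_j(u)<\phi_i(u)\le\frac ux\,\phi_i(x).
\]
As $K_i'$ is non-increasing,
\[
\sum_{i=1}^2K_i'\Bigl(\frac ux\,\phi_i(x)\Bigr)\le\frac{\kappa(u)}{\phi(u)}\le\sum_{i=1}^2K_i'\Bigl(\frac ux\,\psi_j(x)\Bigr).
\]
Integration over $0<u\le x$ gives \eqref{eq:key}.
\end{proof}

\begin{pro}\label{pro:gamma}
For $s>0$, $i=1,2$ and $j=3-i$,
\[
\lim_{\rho\uparrow1}\wt T_j(\eps s)=\left(\frac{\nu_i}{\nu_i+s}\right)^{\alpha}.
\]
\end{pro}
\begin{proof}
Take $x=\eps s$ in \eqref{eq:key}. We have
\[
\phi(u)=\eps u+\rho\sum_{k=H,L,2}\hat\lambda_k\E\bigl[e^{-uB_k}-1+uB_k\bigr].
\]
Neither this last sum nor $\kappa(u)$ depends on $\rho$. As $u\downarrow0$, the sum is $\sim bu^2/2$ and $\kappa(u)\sim ru$. Hence $\kappa(u)/\phi(u)\sim r/(\eps+bu/2)$ uniformly in $0<u\le x$, and the middle term of \eqref{eq:key} satisfies
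\[
\int_0^x\frac{\kappa(u)}{\phi(u)}\,du\sim\int_0^{\eps s}\frac{r\,du}{\eps+bu/2}=\frac{2r}{b}\log\Bigl(1+\frac{bs}{2}\Bigr).
\]
Put $y_i=K_i(\hr_jx)$. By \eqref{eq:first}, $\phi_i(x)\sim\psi_j(x)\sim\hr_jx$, so Lemma \ref{lem:concave} gives
\begin{equation}\label{eq:y}
K_i(\phi_i(x))\sim K_i(\psi_j(x))\sim y_i .
\end{equation}
Both outer terms of \eqref{eq:key} are therefore $\sim y_1/\hr_2+y_2/\hr_1$, and so
\[
\frac{y_1}{\hr_2}+\frac{y_2}{\hr_1}\longrightarrow\frac{2r}{b}\log\Bigl(1+\frac{bs}{2}\Bigr).
\]
In particular, the positive numbers $y_1,y_2$ stay bounded. Since $\kappa_1(x)\to0$, \eqref{eq:log} and \eqref{eq:y} now give $y_1-y_2\to0$. As $1/\hr_1+1/\hr_2=1/(\hr_1\hr_2)$, we conclude that
\[
y_j=K_j(\hr_i\eps s)\longrightarrow\alpha\log\Bigl(1+\frac{bs}{2}\Bigr).
\]
Replacing $s$ by $s/\hr_i$ completes the proof.
\end{proof}

The theorem of Chu, Liu and Wu follows by substitution.

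\begin{thm}[{\cite[Theorem 3]{CLW}}]\label{thm:main}
In the model of Section \ref{sec:model}, where $0\le p_1,p_2<1$, $\E B_k^2<\infty$ and $0<r<\infty$, let $\mathcal W_k=(1-\rho)W_k$. Then, for $s>0$,
\begin{align}
\lim_{\rho\uparrow1}\wt{\mathcal W}_H(s)&=\frac{1-\hr_{L'}}{s(1-\hr_1)r}\left[1-\left(\frac{\nu_1}{\nu_1+s}\right)^{\alpha}\right]+\hr_{L'},\label{eq:H}\\
\lim_{\rho\uparrow1}\wt{\mathcal W}_L(s)&=\frac{1-\hr_H}{s(1-\hr_1)r}\left[1-\left(\frac{(1-\hr_H)\nu_1}{(1-\hr_H)\nu_1+s}\right)^{\alpha}\right],\label{eq:L}\\
\lim_{\rho\uparrow1}\wt{\mathcal W}_2(s)&=\frac{1}{s(1-\hr_2)r}\left[1-\left(\frac{\nu_2}{\nu_2+s}\right)^{\alpha}\right].\label{eq:2}
\end{align}
Equivalently, for $t>0$,
\begin{align*}
\lim_{\rho\uparrow1}\Pr(\mathcal W_H\le t)&=(1-\hr_{L'})\Pr(U\Gamma_H\le t)+\hr_{L'},\\
\lim_{\rho\uparrow1}\Pr(\mathcal W_k\le t)&=\Pr(U\Gamma_k\le t),\qquad k=L,2 .
\end{align*}
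Here $U$ is uniform on $[0,1]$, and $\Gamma_H,\Gamma_L,\Gamma_2$ are gamma variables, independent of $U$, with shape $\alpha+1$ and rates $\nu_1$, $(1-\hr_H)\nu_1$ and $\nu_2$, respectively.
\end{thm}
\begin{proof}
Since $\alpha/\nu_i=(1-\hr_i)r$, we have
\begin{equation}\label{eq:F}
F_i(s):=\frac{1}{s(1-\hr_i)r}\left[1-\left(\frac{\nu_i}{\nu_i+s}\right)^{\alpha}\right]
=\int_0^1\left(\frac{\nu_i}{\nu_i+us}\right)^{\alpha+1}du .
\end{equation}
The switch-over transforms in \eqref{eq:D}, evaluated at $\eps s$, tend to $1$. So Proposition \ref{pro:gamma} gives $D_i(\eps s)/(\eps s)\to(1-\hr_i)F_i(s)$. Inserting this and \eqref{eq:first} in \eqref{eq:wait}, we obtain
\begin{gather*}
\wt W_H(\eps s)\to\frac{(1-\hr_1)F_1(s)+\hr_L}{1-\hr_H},\qquad
\wt W_2(\eps s)\to F_2(s),\\
\wt W_L(\phi_H(\eps s))\to F_1(s).
\end{gather*}
The first two limits are \eqref{eq:H} and \eqref{eq:2}. In the third, Lemma \ref{lem:concave} applied to $W_L$ lets us replace $\phi_H(\eps s)$ by $(1-\hr_H)\eps s$. Hence $\wt W_L(\eps s)\to F_1(s/(1-\hr_H))$, which is \eqref{eq:L}.

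By the integral in \eqref{eq:F}, the functions $F_1(s)$, $F_1(s/(1-\hr_H))$ and $F_2(s)$ are the LSTs of $U\Gamma_H$, $U\Gamma_L$ and $U\Gamma_2$. The continuity theorem for LSTs gives the second form of the statement.
\end{proof}

\begin{rmk}
Three conventions should be kept in mind when comparing with \cite{CLW}.
\begin{enumerate}
\item The gamma parameters called scale parameters there are rates, as the transforms show.
\item The constant $\hr_{L'}$ is the value of $\rho_L/(1-\rho_H)$ at $\rho=1$.
\item No range for $t$ is specified there. The point $t=0$ has to be excluded for type $H$, because the limit has an atom at $0$, while the server is always serving or switching and so $\Pr(W_H=0)=0$ for every $\rho<1$. For types $L$ and $2$ the limits are continuous, and convergence holds at $t=0$ too.
\end{enumerate}
\end{rmk}

\section{Conclusions}\label{sec:con}
We have derived the three heavy-traffic limits of \cite{CLW} from the definition of the model, using only the moments that appear in them. The Markovian routing enters the station-time equations only through $R_1$ and $R_2$. The priorities enter only through Proposition \ref{pro:wait}, and the gamma law comes from the integral in \eqref{eq:key}. Two questions are not treated here.
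\begin{enumerate}
\item \emph{Rates of convergence.} Since \eqref{eq:key} holds at every load, it may lead to explicit error bounds under stronger moment assumptions.
\item \emph{More queues.} With two queues, each station time depends on the past only through its predecessor. With three or more this fails, and a multivariate substitute for Lemma \ref{lem:key} would be needed.
\end{enumerate}

\end{document}
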